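\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Design of high bioactivity peptides in time polynomial in the $k$-mer length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor learned with the Generic String (GS) kernel scores a peptide through its substrings of length at most $k$.
Gigu\`ere et al.\ maximize such a predictor over the peptides of length $l$ by searching a De Bruijn graph with $O(l|\A|^{k+1})$ edges, where $\A$ is the alphabet.
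This cost excludes long $k$-mers and large alphabets.

We give a deterministic algorithm whose running time is linear in $l$ and polynomial, with an absolute exponent, in $k$, $|\A|$ and the size of the training set.
Its additive error is $\eps$ times the Cauchy--Schwarz bound on the predictor.
The accuracy costs a factor $2^{O(\eps^{-2}\log^3(1/\eps))}$ for arbitrary bandwidths, and $2^{O(\log^2(1/\eps))}$ when the kernel between amino acids is fixed.
Under the Exponential Time Hypothesis, the power $2$ cannot be lowered in either bound.
The algorithm accepts constraints given by an automaton, and it certifies the exact best peptides in a time governed by their lead over the others.
It also yields a polynomial-time approximation scheme for the normalized GS predictor at any fixed positional bandwidth.
\end{abstract}

\section{Introduction}
A learned model of bioactivity helps to design peptides only if its highest-scoring sequences can be found.
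Enumeration is out of reach even for short peptides, and local search gives no assurance about the sequences it has missed.
One therefore wants search algorithms with guarantees on both time and quality.

\citet{source} obtained such an algorithm for the Generic String (GS) kernel of \citet{gs}; see also \citet{plos}.
They express the predicted bioactivity as the length of a path in a layered De Bruijn graph, and find an exact maximizer in time $O((l-k+1)|\A|^{k+1})$.
This is polynomial only when $k$ is a constant.
With the $20$ natural amino acids and $k=6$, one layer already has more than $10^9$ edges, and non-natural residues increase the base.
Later work turned to the normalized predictor, which corrects a bias towards repetitive sequences \citep{mlcb,icml}.
It uses branch and bound on top of the same De Bruijn table, without a polynomial bound on the running time.
When only exact matches of substrings are scored, algorithms for pattern-based random fields avoid the table \citep{tk}.
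They do not apply once similar amino acids may replace one another, because every $k$-mer then contributes.
To our knowledge, the factor $|\A|^k$ has remained in every general algorithm with a guarantee for the GS kernel.

More is known when the objective involves a single product kernel.
\citet{kde} give approximation schemes for the mode of a Gaussian kernel density estimate.
\citet{bakshi} find the product state closest to a quantum state on $N$ qubits, up to error $\eps$, in time $N^{\mathrm{poly}(1/\eps)}$, and \citet{bao} give a fixed-parameter algorithm for that problem.
For a fixed finite set of local states, time $N^{O(\log(1/\eps))}$ is known \citep{bakshi,chen}.
A GS predictor, however, is a signed sum of up to $lk$ such objectives, on overlapping intervals of all lengths up to $k$.
As many as $k(k+1)/2$ of them depend on the same residue, so they cannot be optimized separately.

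We propose a longest path algorithm that handles all these overlaps in time polynomial in $k$, at the price of a small additive error.
It cuts a peptide into fragments of variable length, ending each fragment as soon as it makes every term that runs past it negligible.
Only adjacent fragments then interact.
Moreover, a fragment without its last residue still matters to some term, and this forces it to lie near one of a few computable references.
We replace the fragments near each reference by a short list of representatives, which become the vertices of the graph.
We then derive exact and normalized versions of the algorithm, and prove lower bounds that nearly match its dependence on the accuracy.

Several tools are borrowed.
Growing a small cover one position at a time, and bounding its size through a Gram matrix, is the method of \citet{bakshi}.
Reducing a polynomial of bounded coefficient norm to a few directions is also a known idea \citep{bks,bakshi}, and list trimming goes back to \citet{ik}.
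Our contribution is the decomposition into fragments, together with representatives that serve all the overlapping terms at once.

\section{Approach}
\subsection{The Generic String kernel}
Let $\psi:\A\to\R^d$ encode the properties of the amino acids, and let $0<\sigma_c<\infty$ and $0\le\sigma_p\le\infty$.
Inside norms and kernels, a string $x$ stands for the vector $(\psi(x_1),\psi(x_2),\ldots)/\sigma_c$.
Intervals are intervals of integers, and $x_I$ is the restriction of $x$ to the positions in $I$.
Put
\[
Q(u,v)=e^{-\|u-v\|^2/2},\qquad P(i,j)=e^{-(i-j)^2/(2\sigma_p^2)},
\]
where $\sigma_p=0$ and $\sigma_p=\infty$ are read as limits.
Both kernels are positive semi-definite.
The GS kernel is
\[
GS(x,x')=\sum_{p=1}^{k}\sum_{i=0}^{|x|-p}\sum_{j=0}^{|x'|-p}P(i,j)\,Q\big(x_{(i,i+p]},x'_{(j,j+p]}\big).
\]
We use the feature map $\phi(u)=e^{-\|u\|^2/2}\bigoplus_{\nu\ge0}u^{\otimes\nu}/\sqrt{\nu!}$, for which $\langle\phi(u),\phi(v)\rangle=Q(u,v)$.
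A function $f=\sum_jc_jQ(\cdot,z_j)$ has feature vector $\sum_jc_j\phi(z_j)$, and its norm is given by $\|f\|^2=\sum_{j,j'}c_jc_{j'}Q(z_j,z_{j'})$.

\subsection{The learned predictor}
For a given target, the predictors considered by \citet{source} have the form
\[
h(x)=\sum_{q=1}^m\beta_q\,GS(x,x^q),
\]
with real weights $\beta_q$ of either sign and training peptides $x^q$ of total length $n$.
We consider $x\in\A^l$ and may assume $k\le l$.
A \emph{window} is an interval $I=(i,i+p]\subseteq(0,l]$ with $1\le p\le k$.
Grouping terms by window gives
\[
h(x)=\sum_If_I(x_I),\qquad f_{(i,i+p]}=\sum_{q,j}\beta_qP(i,j)\,Q\big(\cdot,x^q_{(j,j+p]}\big).
\]
Errors will be measured against the computable quantity $S=\sum_I\|f_I\|$.
The usual scale of a kernel predictor is its Cauchy--Schwarz bound $\|h\|R$, where
\[
\|h\|^2=\sum_{q,q'}\beta_q\beta_{q'}GS(x^q,x^{q'}),\qquad R^2=\max_{x\in\A^l}GS(x,x).
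\]
Up to a factor $\sqrt2$, a guarantee relative to $S$ implies one relative to $\|h\|R$.

\begin{lemma}\label{lem:scale}
$\max_{x\in\A^l}|h(x)|\le S\le\sqrt2\,\|h\|R$.
\end{lemma}
\begin{proof}
The first inequality holds because $\|\phi(u)\|=1$.
For the second, write $P(i,j)=\langle e_i,e_j\rangle$ and $w_p=\sum_{q,j}\beta_q\,e_j\otimes\phi(x^q_{(j,j+p]})$, so that $\|h\|^2=\sum_p\|w_p\|^2$.
The feature vector of $f_{(i,i+p]}$ is the contraction of $w_p$ with $e_i$.
Hence $\sum_i\|f_{(i,i+p]}\|^2\le\lambda_p\|w_p\|^2$, where $\lambda_p$ is the largest eigenvalue of $(P(i,j))_{0\le i,j\le l-p}$.
Every row sum of this matrix lies between $\sum_{t=0}^{l-p}P(0,t)$ and twice that number.
Thus $(l-p+1)\lambda_p$ is at most twice the sum of its entries.
Summing over $p$ gives $\sum_p(l-p+1)\lambda_p\le2\,GS(a^l,a^l)\le2R^2$ for any letter $a$.
By Cauchy--Schwarz, $S\le\sum_p\sqrt{(l-p+1)\lambda_p}\,\|w_p\|\le\sqrt2R\|h\|$.
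\end{proof}

\subsection{The search problem}
We search a nonempty set $\X\subseteq\A^l$ accepted by a deterministic automaton with $M$ states, whose transitions may depend on the position.
Such an automaton can fix residues, forbid a motif or bound the number of hydrophobic residues.
The problem of \citet{source} is the case $\X=\A^l$, $M=1$.

Our upper bounds count operations on real numbers: arithmetic, comparisons, square roots and exponentials.
We write $\log$ for the logarithm in base $2$.
The main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$.
A deterministic algorithm finds $\hat x\in\X$ with
\[
h(\hat x)\ge\max_{x\in\X}h(x)-\eps S
\]
in time $l\cdot2^{O(E)}(kdn|\A|M)^{O(1)}$, where $E=E_1=\eps^{-2}\log^3(1/\eps)$.

Suppose also that $\|\psi(a)-\psi(b)\|^2\ge\gamma\sigma_c^2$ for all letters $a\ne b$, where $0<\gamma\le1$, and put $s=\gamma^{-1}\log(1/\eps)$.
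Then the same algorithm satisfies this bound with $E=\min(E_1,E_2,E_3)$, where
\[
E_2=s\log\frac{|\A|}{\gamma\eps},\qquad E_3=s\log\big(|\A|(2+k/s)\big).
\]
All implied constants are absolute.
\end{theorem}

\section{Methods}
In the proof of Theorem~\ref{thm:main}, windows with $f_I=0$ are discarded, and $\bar f_I=f_I/\|f_I\|$.
The letter $T$ denotes a bound of the form $2^{O(E)}(kdn|\A|M)^{O(1)}$, whose constants may change from one use to the next.
We set
\[
\eta=\eps/3,\qquad r_0=\sqrt{2\ln(4/\eta)}>2,\qquad r=4r_0,\qquad D=\big\lceil(16r^2/\eta)^2\big\rceil .
\]

\subsection{Fixing part of a peptide}
A \emph{fragment} on an interval $J$ is an element of $\A^J$.
For a fragment $v$ on $J$, or any vector $v\in(\R^d)^J$, let $f_I[v]$ be the function obtained from $f_I$ by fixing the coordinates in $I\cap J$ to those of $v$.
If no coordinate remains, it is a number, whose norm is its absolute value.
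Since $Q$ factors over coordinates, this operation contracts the feature vector with a unit vector.
It is therefore linear and does not increase norms.
The norm $\|f_I[v]\|$ is computed from an expansion with at most $n$ terms.

The next lemma says that, near a reference $y$, few directions have much effect on $f_I[\cdot]$.
We write $\|z\|_\Gamma^2=z^\top\Gamma z$, and $u_I$ for the restriction of $u$ to $I\cap J$.

\begin{lemma}\label{lem:sens}
Given a window $I$ and a fragment $y$ on $J$, one can compute in polynomial time a positive semi-definite matrix $\Gamma_I$ of trace at most $1$ such that, for all $u,v\in(\R^d)^J$ with $\|v_I\|\le\|u_I\|\le r$,
\begin{equation}\label{eq:sens}
\Big\|\bar f_I[y+u]-e^{-(\|u_I\|^2-\|v_I\|^2)/2}\,\bar f_I[y+v]\Big\|\le\sqrt2\,r\,\|u-v\|_{\Gamma_I}.
\end{equation}
\end{lemma}
\begin{proof}
The coordinates outside $I$ receive zero rows and columns, so assume $J\subseteq I$.
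Since $Q$ is translation invariant, assume $y=0$.
Write $\bar f_I=\sum_jc_jQ(\cdot,(a_j,b_j))$, where $a_j$ holds the coordinates in $J$, and put
\[
w_\nu=\frac1{\sqrt{\nu!}}\sum_jc_j\,e^{-\|a_j\|^2/2}\,a_j^{\otimes\nu}\otimes\phi(b_j).
\]
Then $\sum_\nu\|w_\nu\|^2=1$, and $w_\nu$ is symmetric in its first $\nu$ slots.
Let $w_\nu(z)$ denote the contraction of one of these slots with $z$, and $w_\nu(u^{\otimes\nu})$ the contraction of all of them with $u$.
The feature vector of $\bar f_I[u]$ is $e^{-\|u\|^2/2}\sum_\nu w_\nu(u^{\otimes\nu})/\sqrt{\nu!}$.

Define $\|z\|_{\Gamma_I}^2=\sum_{\nu\ge1}\|w_\nu(z)\|^2$.
Then $\tr\Gamma_I=\sum_{\nu\ge1}\|w_\nu\|^2\le1$.
Summing the series gives
\[
\Gamma_I=\sum_{j,j'}c_jc_{j'}\,e^{-(\|a_j\|^2+\|a_{j'}\|^2)/2}\,Q(b_j,b_{j'})\,
\frac{e^{\langle a_j,a_{j'}\rangle}-1}{\langle a_j,a_{j'}\rangle}\,a_ja_{j'}^\top,
\]
where the fraction is $1$ if its denominator vanishes.

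Let $t=\|u\|\ge\|v\|$.
Changing one slot at a time shows that $\|w_\nu(u^{\otimes\nu})-w_\nu(v^{\otimes\nu})\|\le\nu t^{\nu-1}\|w_\nu(u-v)\|$.
By Cauchy--Schwarz, the left side of \eqref{eq:sens} is at most
\[
e^{-t^2/2}\Big(\sum_{\nu\ge1}\frac{\nu^2t^{2\nu-2}}{\nu!}\Big)^{1/2}\|u-v\|_{\Gamma_I}=\sqrt{1+t^2}\,\|u-v\|_{\Gamma_I},
\]
and $1+t^2\le2r^2$.
\end{proof}

Since $\|\bar f_I[\cdot]\|\le1$ and $1-e^{-z}\le z$, it follows that for all $u,v$ of norm at most $r$,
\begin{equation}\label{eq:lip}
\|\bar f_I[y+u]-\bar f_I[y+v]\|\le\sqrt2\,r\|u-v\|_{\Gamma_I}+\tfrac12\big|\|u_I\|^2-\|v_I\|^2\big|.
\end{equation}

\subsection{Representatives around a reference fragment}
Call a fragment $x$ on $J\subseteq I$ \emph{live for $I$} if $\|\bar f_I[x]\|>\eta$.
If $x$ is not live for $I$, then $|f_I|\le\eta\|f_I\|$ on every completion of $x$.
We now compress the ball of radius $r$ around a reference into one list that works for many windows.

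\begin{lemma}\label{lem:rep}
Let $y$ be a fragment on $J$, where $1\le|J|\le k$, and let $\W$ be a set of at most $2k^2$ windows.
In time $T$ one can compute a list $\Ls(y,\W)$ of fragments on $J$ with the following property.
For every state $\omega$ and every fragment $x$ on $J$ with $\|x-y\|\le r$, some $x'\in\Ls(y,\W)$ leads the automaton from $\omega$ to the same state as $x$ does, and
\begin{enumerate}
\item[(a)] $\sum_{I\in\W}\|f_I[x]-f_I[x']\|\le\frac\eta2\sum_{I\in\W}\|f_I\|$;
\item[(b)] if $\W=\{I\}$, $J\subseteq I$ and $x$ is live for $I$, then $\|x-x'\|\le2r_0+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The statistics.}
Let $\mu_I$ be proportional to $\|f_I\|$, with $\sum_{I\in\W}\mu_I=1$, and put $\Gamma=\sum_{I\in\W}\mu_I\Gamma_I$.
Since $\tr\Gamma\le1$, there is an orthogonal projector $\Pi$ of rank at most $D$ such that
\begin{equation}\label{eq:proj}
\|z-\Pi z\|_\Gamma\le\sqrt{2/D}\,\|z\|\quad\text{for all }z.
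\end{equation}
Section~\ref{sup:proj} computes one in polynomial time.

Let $\pi$ be the probability measure that receives mass $\mu_I/2$ at $a$ and at $b$ from each $I=(a,b]\in\W$.
(If $\W$ is empty, take $\Gamma=0$ and put all of $\pi$ at $0$.)
Set $t_0=0$, and for $1\le i\le D$ let $t_i$ be the least $t$ with $\pi([0,t])\ge i/D$.
There is mass at most $1/D$ strictly between $t_{i-1}$ and $t_i$, and none beyond $t_D$.

For a fragment $x$ on a nonempty subinterval $B\subseteq J$, let $u=x-y_B$, extended by zeros, and let $N_u(t)=\sum_{t'\le t}\|u_{t'}\|^2$.
Define
\[
g(x)=\big(\Pi u;\,N_u(t_1),\ldots,N_u(t_D)\big)\in\R^{2D},\qquad
c(x)=\sum_{t\in B}\big(\|u_t\|^2+\tau_t+1/k\big).
\]
Here $\Pi u$ is written in an orthonormal basis of the range of $\Pi$, padded with zeros if necessary, and $\tau_t$ is the trace of the diagonal block of $\Pi$ at position $t$.
Both $g$ and the \emph{cost} $c$ add under concatenation.
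We have $\sum_t\tau_t\le D$ and $\|\Pi u_t\|\le\sqrt{\tau_t}\|u_t\|$.
So, whenever $\|u\|\le r$,
\[
\|g(x)\|_\infty\le c(x),\qquad 1/k\le c(x)\le\Lambda:=r^2+D+1 .
\]

\emph{The lists.}
Split $J$ by a balanced binary tree with at most $H=1+\lceil\log k\rceil$ levels, and put $\theta=1/(HD\Lambda)$.
For each node $B$ and pair of states $(\omega,\omega')$, we build a list of fragments on $B$ that lead from $\omega$ to $\omega'$.
At a leaf, the candidates are single letters.
At an inner node, they are the concatenations of fragments from the children's lists, over all intermediate states.
Discard the candidates with $\|u\|>r$ and scan the rest by increasing cost.
Keep $x$ unless a fragment $x'$ already kept in this list satisfies $\|g(x)-g(x')\|_\infty\le\theta c(x)$.
Let $\Ls(y,\W)$ be the union of the lists at the root.

Consider a node of height $i$, where leaves have height $1$, and a fragment $x$ on it that leads from $\omega$ to $\omega'$ and has $\|u\|\le r$.
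We claim that the list for $(\omega,\omega')$ contains some $x'=y_B+u'$ with
\[
\|u'\|\le\|u\|,\qquad\|g(x)-g(x')\|_\infty\le i\theta c(x).
\]
At an inner node, replace both halves of $x$ by induction; at a leaf, do nothing.
This gives a candidate whose norm $\|u\|$ has not increased and whose $g$ has moved by at most $(i-1)\theta c(x)$.
On a fixed node, ordering by cost is ordering by $\|u\|$.
So trimming does not increase that norm, and moves $g$ by at most $\theta c(x)$ more.
This proves the claim.
At the root it gives $\|u'\|\le r$ and $\|g(x)-g(x')\|_\infty\le1/D$.

\emph{Proof of (a).}
We have $\|\Pi(u-u')\|\le D^{-1/2}$.
By concavity of the square root and \eqref{eq:proj},
\[
\sum_I\mu_I\|u-u'\|_{\Gamma_I}\le\|u-u'\|_\Gamma\le D^{-1/2}+2r\sqrt{2/D}\le4r/\sqrt D .
\]
The functions $N_u$ and $N_{u'}$ are nondecreasing and differ by at most $1/D$ at each $t_i$.
Strictly between $t_{i-1}$ and $t_i$, they therefore differ by at most $1/D+N_u(t_i)-N_u(t_{i-1})$.
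As $\|u_I\|^2=N_u(b)-N_u(a)$ for $I=(a,b]$, we get
\[
\sum_I\frac{\mu_I}2\big|\|u_I\|^2-\|u'_I\|^2\big|\le\sum_t\pi(t)\,|N_u(t)-N_{u'}(t)|\le\frac{1+r^2}D .
\]
Now \eqref{eq:lip} gives $\sum_I\mu_I\|\bar f_I[x]-\bar f_I[x']\|\le8r^2/\sqrt D\le\eta/2$, which is (a).

\emph{Proof of (b).}
Here $\Gamma=\Gamma_I$, and by (a) both $\|\bar f_I[x]\|$ and $\|\bar f_I[x']\|$ are at least $\eta/2$.
Apply \eqref{eq:sens} with $v=\Pi u$, and then \eqref{eq:proj}:
\[
\eta/2\le e^{-\|u-\Pi u\|^2/2}+2r^2/\sqrt D\le e^{-\|u-\Pi u\|^2/2}+\eta/8 .
\]
Hence $\|u-\Pi u\|\le r_0$.
The same holds for $u'$, so $\|u-u'\|\le2r_0+D^{-1/2}$.

\emph{The running time.}
It is enough to bound the size of each list.
We use $H^a\le a^ae^H$, valid for all $a>0$, together with $e^H=O(k^2)$.

Kept fragments with costs in $[c_0,2c_0)$ have vectors $g$ in $[-2c_0,2c_0]^{2D}$ that are more than $\theta c_0$ apart in the maximum norm.
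A list thus has at most
\[
\big(1+\log(k\Lambda)\big)(1+4/\theta)^{2D}\le(HD)^{O(D)}\le2^{O(E_1)}k^2
\]
members, since $D=O(\eps^{-2}\log^2(1/\eps))$.

Under the separation hypothesis, a kept fragment is obtained from $y_B$ by at most $s'=\lceil r^2/\gamma\rceil=\Theta(s)$ substitutions.
There are at most $\binom{k+s'}{s'}|\A|^{s'}=2^{O(E_3)}$ such fragments.

For $E_2$, put $\kappa=\theta\gamma/s'$ and divide the substitutions $(t,a)$ with $\|a-y_t\|\le r$ into classes.
At most $4Dr^2/\kappa^2$ positions have $r\sqrt{\tau_t}>\kappa/2$, and each substitution at such a position forms its own class.
Classify the others by $y_t$, by $a$, and by the number of $i$ with $t_i\ge t$.
Two substitutions in one class contribute vectors to $g$ that differ by at most $\kappa$ in the maximum norm.
Two distinct fragments with the same multiset of classes therefore have vectors $g$ within $\theta\gamma$ of each other.
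Both have cost at least $\gamma$, so they are not both kept.
There are $(|\A|H/(\gamma\eps))^{O(1)}$ classes, so a list has at most $(|\A|H/(\gamma\eps))^{O(s)}\le2^{O(E_2)}k^2$ members.
\end{proof}

\subsection{Covering the live fragments}
The references are found by a sweep in the manner of \citet{bakshi}.
Part (b) of Lemma~\ref{lem:rep} keeps the covering radius from growing during the sweep.

\begin{lemma}\label{lem:cover}
For a window $I$ and an interval $J\subseteq I$, one can compute in time $T$ a set $C(I,J)$ of at most $6/\eta^2$ fragments on $J$ such that every fragment on $J$ that is live for $I$ lies within distance $r$ of one of them.
\end{lemma}
\begin{proof}
For empty $J$, take the empty fragment.
Otherwise let $J^-$ be $J$ without its last position.
Form the union of the lists $\Ls(ya,\{I\})$ over $y\in C(I,J^-)$ and $a\in\A$, and retain the members $x'$ with $\|\bar f_I[x']\|\ge\eta/2$.
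Let $C(I,J)$ be a greedily chosen maximal subset of these whose pairwise distances exceed $\sqrt2r_0$.

If $x$ is live, so is $x_{J^-}$, because fixing a coordinate does not increase the norm.
By induction, $x$ is within $r$ of some $ya$, where $a$ is the last letter of $x$.
By Lemma~\ref{lem:rep}, its representative is retained and lies within $2r_0+1$ of $x$.
So $x$ is within $(2+\sqrt2)r_0+1\le r$ of $C(I,J)$.

Let $y^1,\ldots,y^N$ be the members of $C(I,J)$.
The Gram matrix of the vectors $\phi(y^i)$ has unit diagonal, and its other entries lie in $[0,\eta^2/16]$.
Its norm is thus at most $1+N\eta^2/16$.
Since $\bar f_I[y^i]$ is the contraction of one unit vector with $\phi(y^i)$,
\[
N\eta^2/4\le\sum_i\|\bar f_I[y^i]\|^2\le1+N\eta^2/16 .
\]
Hence $N\le6/\eta^2$.
The whole sweep calls Lemma~\ref{lem:rep} at most $6k|\A|/\eta^2$ times.
\end{proof}

\subsection{Finding a peptide of nearly maximal bioactivity}\label{sec:graph}
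We can now build the graph.
For each interval $J\subseteq(0,l]$ with $1\le|J|\le k$, define a set of references $Y(J)$.
If $|J|=1$, it consists of all letters.
Otherwise it consists of the fragments $ya$ with $a\in\A$ and $y\in C(I,J^-)$ for some window $I\supseteq J$.
For $0\le p\le k$, let $\W_{J,p}$ be the set of windows that start in $J$ or in the $p$ positions before $J$.
Put
\begin{equation}\label{eq:V}
V(J)=\bigcup_{y\in Y(J)}\ \bigcup_{p=0}^k\Ls(y,\W_{J,p}).
\end{equation}

The graph $G$ has a source, a sink, and a vertex $(J,v,\omega)$ for each $v\in V(J)$ and each state $\omega$.
There is an edge from $(J,v,\omega)$ to $(J',v',\omega')$ when $J'$ immediately follows $J$ and $v$ leads from $\omega$ to $\omega'$.
Call a window that starts in $J$ \emph{short} if it is contained in $J\cup J'$, and \emph{long} otherwise.
The weight of the edge is
\begin{equation}\label{eq:weight}
W(v,v')=\sum_{I\text{ short}}f_I[vv']-\sum_{I\text{ long}}\|f_I[v']\| .
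\end{equation}
The source has an edge of weight $0$ to each vertex whose interval starts at $1$ and whose state is initial.
A vertex $(J,v,\omega)$ has an edge to the sink when $J$ ends at $l$ and $v$ leads from $\omega$ to an accepting state.
That edge has weight \eqref{eq:weight} with $J'$ empty.
The algorithm returns the peptide spelled by a longest path from the source to the sink (Algorithm~\ref{alg}, supplementary material).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cut any peptide $x$ into consecutive fragments $v_1,\ldots,v_b$ on intervals $J_1,\ldots,J_b$, and let $v_{b+1}$ be empty.
Each window occurs in exactly one term of $\sum_iW(v_i,v_{i+1})$.
A short window contributes its true value.
A long window starting in $J_i$ has $|f_I(x_I)|\le\|f_I[v_{i+1}]\|$.
Therefore
\begin{equation}\label{eq:sandwich}
0\le h(x)-\sum_{i=1}^bW(v_i,v_{i+1})\le2\sum_{i=1}^b\ \sum_{\substack{I\text{ long,}\\ \text{starting in }J_i}}\|f_I[v_{i+1}]\| .
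\end{equation}
In particular, every path from the source to the sink spells a peptide of $\X$ whose score is at least the length of the path.
It remains to exhibit a path of length at least $h(x^\star)-\eps S$, where $x^\star$ maximizes $h$ on $\X$.

Cut $x^\star$ from left to right.
Starting at the first unused position, let $J_i$ be the shortest nonempty interval such that $v_i=x^\star_{J_i}$ is live for no window that contains $J_i$ and ends after it.
This condition holds vacuously once the interval has length $k$ or reaches $l$, so $J_i$ exists and $|J_i|\le k$.
A long window starting in $J_i$ contains $J_{i+1}$ and ends after it.
Thus \eqref{eq:sandwich} gives
\begin{equation}\label{eq:cut}
\sum_iW(v_i,v_{i+1})\ge h(x^\star)-2\eta S .
\end{equation}

If $|J_i|\ge2$, then by minimality $x^\star_{J_i^-}$ is live for some window $I\supseteq J_i$.
By Lemma~\ref{lem:cover}, $v_i$ is within $r$ of a member of $Y(J_i)$.
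This is also true when $|J_i|=1$.
Let $\W_i$ be the set of windows starting in $J_{i-1}\cup J_i$, with $J_0$ empty; it is one of the sets $\W_{J_i,p}$.
Apply Lemma~\ref{lem:rep} to $v_i$, to $\W_i$, and to the state in which $x^\star$ enters $J_i$.
We obtain representatives $v_i'\in V(J_i)$.
They preserve the states at all the cuts, so they form a path of $G$ from the source to the sink.

Consider a window $I$ starting in $J_i$.
If it is short, then
\[
f_I[v_iv_{i+1}]-f_I[v'_iv'_{i+1}]=\big(f_I[v_i]-f_I[v_i']\big)[v_{i+1}]+\big(f_I[v_{i+1}]-f_I[v'_{i+1}]\big)[v_i'] .
\]
Its contribution thus changes by at most $\|f_I[v_i]-f_I[v_i']\|+\|f_I[v_{i+1}]-f_I[v'_{i+1}]\|$.
If it is long, the second summand alone bounds the change.
Each window belongs to at most two of the sets $\W_i$, so the total change is at most
\[
\sum_i\sum_{I\in\W_i}\|f_I[v_i]-f_I[v_i']\|\le\frac\eta2\cdot2S .
\]
With \eqref{eq:cut}, the path has length at least $h(x^\star)-3\eta S=h(x^\star)-\eps S$.

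Finally, there are at most $lk$ intervals $J$, and $|Y(J)|\le6k^2|\A|/\eta^2$.
Each $V(J)$ is therefore computed in time $T$.
Each interval can be followed by at most $k$ others, so $G$ has at most $lT$ edges, and each weight takes time $(kdn)^{O(1)}$.
The graph is acyclic, so dynamic programming finds a longest path in time linear in its size.
\end{proof}

\subsection{Ranking peptides and certifying the exact optimum}
An automaton can exclude the peptides already found.
This gives a ranking algorithm and a test for exact optimality.
Let $h_1\ge h_2\ge\cdots$ be the scores of the members of $\X$.

\begin{corollary}\label{cor:exact}
Let $1\le K<|\X|$.
Within the time bound of Theorem~\ref{thm:main}, with $KM$ in place of $M$, one can list distinct $\hat x^1,\ldots,\hat x^{K+1}\in\X$ with $h(\hat x^i)\ge h_i-\eps S$.

If $\Delta=h_K-h_{K+1}>0$, one can find and certify the exact $K$ best peptides within that bound for $\eps=\Delta/(4S)$, without knowing $\Delta$.
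\end{corollary}
\begin{proof}
The trie of $j$ peptides gives an automaton with $j+1$ states per position that rejects exactly those peptides.
Apply Theorem~\ref{thm:main} repeatedly, taking the product with the automaton that rejects the earlier outputs.
At step $i$, the best remaining score is at least $h_i$.

For the second claim, do this for $\eps=1/2,1/4,\ldots$ and stop when
\[
\min_{i\le K}h(\hat x^i)\ge h(\hat x^{K+1})+\eps S .
\]
The right side bounds the score of every peptide of $\X$ other than the first $K$ outputs, so the answer is then correct.
Suppose $\eps S<\Delta$.
The first $K$ outputs then score more than $h_{K+1}$, so they are the $K$ best and the test succeeds.
As $\Delta\le2S$, the procedure uses only values $\eps\ge\Delta/(4S)$.
The $O(\log(4S/\Delta))$ rounds are absorbed in the factor $2^{O(E)}$.
\end{proof}

\subsection{Application to normalized predictors}
The normalized predictor of \citet{mlcb} is $h_\star(x)=h(x)/\sqrt{GS(x,x)}$, with the norms of the training peptides absorbed in the weights.
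It satisfies $|h_\star|\le\|h\|$.
A small automaton can estimate its denominator, which brings it within reach of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:norm}
Fix $\sigma_p<\infty$ and $\eps>0$.
In time polynomial in $l,k,d,n,|\A|$ and $M$, uniformly in $\sigma_c$, one can find $\hat x\in\X$ with $h_\star(\hat x)\ge\max_{x\in\X}h_\star(x)-\eps\|h\|$.
\end{theorem}
\begin{proof}
Let $\Theta=\sum_{j\in\mathbb Z}P(0,j)$, and let $Z=lk-k(k-1)/2\ge lk/2$ be the number of all windows.
Then $Z\le GS(x,x)\le\Theta Z$, and
\[
GS(x,x)=Z+2\sum_{j\ge1}P(0,j)A_j,\qquad A_j=\sum_{t=1}^l\ \sum_{t-k<i\le t}q_{j,i}\,q_{j,i+1}\cdots q_{j,t}\le lk,
\]
where $q_{j,i}=Q(x_i,x_{i-j})$ for $i>j$ and $q_{j,i}=0$ otherwise.
Take a small constant $\delta>0$, put $b=\lceil\delta k\rceil$, and choose a constant $j_0$ with $\sum_{j>j_0}P(0,j)\le\delta$.

For fixed $j$ and $t$, the products are nondecreasing in $i$ and lie in $[0,1]$.
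Two residue classes of $i$ modulo $b$ interlace, so their sums differ by at most $1$.
Hence $b$ times the sum over the multiples of $b$ estimates the inner sum within $b-1\le\delta k$.
This estimate uses at most $\lceil k/b\rceil\le1+1/\delta$ products.
Maintain them while reading $x$, rounding down to a multiple of $\delta/k$ after each multiplication.
Each has error at most $\delta$, and $b\lceil k/b\rceil\le2k$.
Accumulating over $t$ estimates $A_j$ within $3\delta lk$, by a multiple of $\delta/k$ in $[0,2lk]$.

An automaton that stores the last $j_0$ letters, and these products and sums for all $j\le j_0$, has polynomially many states.
Its last state determines $GS(x,x)$ within $(3\Theta+2)\delta lk\le\zeta Z$, where $\zeta=10\Theta\delta$.
For each last state reached by some member of $\X$, apply Theorem~\ref{thm:main} with accuracy $\zeta$ to the members of $\X$ that reach it.
Return the output with the largest value of $h_\star$.

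Let $x^\star$ maximize $h_\star$ on $\X$, and let $x'$ be the output for its last state.
The ratio $\lambda=GS(x^\star,x^\star)/GS(x',x')$ satisfies $|\lambda-1|\le2\zeta$.
Lemma~\ref{lem:scale} gives $S\le\sqrt{2\Theta Z}\,\|h\|$, so
\[
h_\star(x')\ge\sqrt\lambda\,h_\star(x^\star)-\zeta S/\sqrt Z\ge h_\star(x^\star)-\big(2+\sqrt{2\Theta}\big)\zeta\|h\| .
\]
It suffices to take $\delta$ small enough in terms of $\eps$ and $\sigma_p$.
\end{proof}

\section{Results and Discussion}
\subsection{Comparison with the De Bruijn algorithm}
For fixed $\eps$, Theorem~\ref{thm:main} replaces $|\A|^{k+1}$ by a polynomial of absolute degree, whatever the alphabet and the bandwidths.
Now fix $\A$, an injective $\psi$ and $\sigma_c$, and let $b=\log(1/\eps)$ be the number of bits of accuracy.
The only factor that is not polynomial is then
\[
2^{O(\min\{b^2,\ b\log(2+k/b)\})}.
\]
For inputs of size $N$, the running time is polynomial when $b=O(\sqrt{\log N})$ and quasi-polynomial when $b=O(\log N)$.
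The factor remains $2^{o(k)}$ for every $b=o(k)$.

By Corollary~\ref{cor:exact}, the same statements hold for exact maximization, with $b=\log(4S/\Delta)$.
On the problem of \citet{source}, one can alternate steps of that procedure with steps of the De Bruijn algorithm.
The result is always exact, satisfies these bounds, and is never more than a constant factor slower than their algorithm.

\subsection{Limits on further improvement}
The lower bounds below are in the ordinary bit model, with $\rho=Q(0,1)$ and the weights given as rational numbers.
The Exponential Time Hypothesis (ETH) rules out time $2^{o(\nu)}$ for 3-SAT, whether $\nu$ counts variables or clauses \citep{ipz}.

\begin{theorem}\label{thm:lower}
Let $\A=\{0,1\}$, $d=1$, $\sigma_p=0$, $k=l$ and $\X=\A^l$.
\begin{enumerate}
\item[(a)] Under ETH, error $\eps\|h\|R$ cannot be achieved in time $2^{o(\log^2(1/\eps))}$ times a polynomial in the input size, even for $\rho=1/2$.
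\item[(b)] Under ETH, if $\rho$ is part of the input and $c<2$, that error cannot be achieved in time $2^{O(\eps^{-c})}$ times a polynomial in the input size.
\item[(c)] For some constant $\eps_0>0$, achieving error $\eps_0\max_x|h(x)|$ is NP-hard when $\rho$ is part of the input.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:scale}, (a) and (b) also hold for error $\eps S$.
They match $E_2$ up to a constant factor and $E_1$ up to a factor $\eps^{-o(1)}$.
Part (c) shows that, unless $\mathrm{P}=\mathrm{NP}$, a polynomial algorithm can neither be exact on all inputs nor replace $S$ by $\max|h|$.
The proof uses the following construction, whose details are in Section~\ref{sup:embed}.
We write $|z|$ for the number of ones in a binary string $z$.

\begin{lemma}\label{lem:embed}
Let $1/2\le\rho\le1-1/N$ and $\delta\ge N^{-O(1)}$.
Let $p(z)=\sum_Up_U\prod_{t\in U}z_t$ have degree at most $3$ on $\{0,1\}^N$, with integer coefficients bounded by $N^{O(1)}$.
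Put
\[
F(z)=\rho^{|z|}p(z),\qquad \Phi^2=\sum_Up_U^2\Big(\frac{\rho^2}{1-\rho^2}\Big)^{|U|}.
\]
One can construct in polynomial time a predictor as in Theorem~\ref{thm:lower} such that $\|h\|R\le3(\Phi+\delta)$ and $\max|h|\le\max|F|+\delta$.
Moreover, $\max h\le\delta$ if $\max F\le0$, and $\max h\ge3\delta$ if $\max F\ge4\delta$.
\end{lemma}

Maximizing $h$ within $\delta$, and evaluating the result, thus distinguishes these two cases.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We use the standard device of grouping variables.
Given a 3-CNF formula on $\nu$ variables, form $a=\lceil\sqrt\nu\rceil$ groups of $a$ variables, adding unused variables if needed.
Introduce a bit $z_{i,\alpha}$ for each group $i$ and each assignment $\alpha$ to it, so that $N=a2^a$.
Let $p$ be the multilinear form of
\[
1-\sum_i\Big(1-\sum_\alpha z_{i,\alpha}\Big)^2-\sum_U\prod_{t\in U}z_t,
\]
where $U$ ranges over the sets of at most three bits, from different groups, whose assignments together falsify a clause.
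Then $p(z)>0$ exactly when $z$ selects one assignment per group and these satisfy the formula.
In that case $F(z)=2^{-a}$.
Apply Lemma~\ref{lem:embed} with $\rho=1/2$ and $\delta=2^{-a}/4$.
Since $\Phi\le N^{O(1)}$, an accuracy $\eps=N^{-C}$ decides the formula, for some constant $C$.
This proves (a), because $\log^2(1/\eps)=O(\nu)$ and $N^{O(1)}=2^{o(\nu)}$.

(b) The quasi-linear PCP of \citet{dinur}, followed by the bounded-degree reductions of \citet{py}, gives a constant $\xi>0$ and the following polynomial-time reduction.
A formula with $\nu$ clauses is mapped to a graph of bounded degree on $N\le\nu(\log\nu)^{O(1)}$ vertices and an integer $0\le\alpha\le N$.
The independence number is at least $\alpha+\xi N$ if the formula is satisfiable, and at most $\alpha$ otherwise.
Take
\[
p(z)=\sum_tz_t-\sum_{\text{edges }tt'}z_tz_{t'}-\alpha,\qquad\rho=1-1/N,\qquad\delta=\xi N/16 .
\]
The maximum of $p+\alpha$ is the independence number, and $\rho^{|z|}\ge1/4$.
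So $\max F\ge4\delta$ in the first case and $\max F\le0$ in the second.
Since $\rho^2/(1-\rho^2)\le N$ and there are $O(N)$ edges, $\Phi=O(N^{3/2})$.
An accuracy $\eps=\Theta(N^{-1/2})$ therefore decides the formula.
For $c<2$, this would take time $2^{o(\nu)}$.

(c) In the last reduction, $\max|h|\le\max|p|+\delta=O(\delta)$.
\end{proof}

When $\sigma_p=0$, we have $h_\star=h/R$.
These lower bounds thus apply to the normalized predictor as well.
In particular, maximizing it over $\A^l$ is NP-hard when $k$ is part of the input.
\citet{mlcb} conjectured NP-hardness for the normalized predictor; we do not settle the case of constant $k$.

\section{Conclusion and Outlook}
We showed that a GS predictor can be maximized to any fixed accuracy, relative to its norm bound, in time linear in the peptide length and polynomial in $k$ and the alphabet size.
The dependence on the accuracy is essentially the one forced by ETH.
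The same graph handles constraints, ranks peptides, certifies exact optima and gives an approximation scheme for normalized predictors.

These are worst-case results, and we report no experiments.
Our constants are large, so the De Bruijn algorithm should remain preferable when $|\A|^k$ is small.
It would be useful to measure the trimmed lists on learned predictors and to study the numerical precision they require.
Theorem~\ref{thm:norm} also leaves two questions open: whether its degree can be made independent of $\eps$, and what can be guaranteed when $\sigma_p$ is unbounded.

\section{Supplementary material}
\subsection{Algorithm for the fragment graph}
Algorithm~\ref{alg} collects the steps of Theorem~\ref{thm:main}.

\begin{algorithm}[H]
\caption{Find $\hat x\in\X$ whose score is within $\eps S$ of the maximum.}\label{alg}
\begin{algorithmic}
\State Compute the functions $f_I$ and discard those of norm zero
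\ForAll{windows $I$ and intervals $J\subseteq I$, by increasing $|J|$}
  \State Compute $C(I,J)$ \Comment{Lemma~\ref{lem:cover}}
\EndFor
\ForAll{intervals $J\subseteq(0,l]$ with $1\le|J|\le k$}
  \State Compute $Y(J)$, then $V(J)$ by \eqref{eq:V} \Comment{Lemma~\ref{lem:rep}}
\EndFor
\State Build $G$ with the weights \eqref{eq:weight}
\State Find a longest path, visiting the vertices by increasing start of $J$
\State \Return the concatenation of the fragments on that path
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for the projector}\label{sup:proj}
The power method gives \eqref{eq:proj} without exact eigenvectors.
Let $\Gamma$ have order $N$.
Start with $\Pi=0$, and let $B=(1-\Pi)\Gamma(1-\Pi)$.
If $B=0$, stop.
Otherwise, the power mean inequality gives
\[
\frac{\tr B^{2N+1}}{\tr B^{2N}}\ge\Big(\frac{\tr B^{2N}}N\Big)^{1/(2N)}\ge\frac{\|B\|}2 .
\]
The left side is a weighted average of $v^\top Bv$ over the normalized nonzero columns $v$ of $B^N$.
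Choose the best such $v$, which is orthogonal to the range of $\Pi$, and replace $\Pi$ by $\Pi+vv^\top$.
This lowers $\tr B$ by at least $\|B\|/2$ and does not increase $\|B\|$.
Since $\tr\Gamma\le1$, we have $\|B\|\le2/D$ after at most $D$ steps, which is \eqref{eq:proj}.

\subsection{Construction of the hard predictors}\label{sup:embed}
\begin{proof}[Proof of Lemma~\ref{lem:embed}]
For a single bit $a$,
\[
\rho^a=Q(a,0),\qquad a\rho^a=\frac\rho{1-\rho^2}\big(Q(a,1)-\rho\,Q(a,0)\big).
\]
The two right sides are orthogonal, with squared norms $1$ and $\rho^2/(1-\rho^2)$.
Taking products writes $F=\sum_jc_jQ(\cdot,z_j)$, with $O(N^3)$ binary strings $z_j$, with $\sum_j|c_j|\le N^{O(1)}$, and with $\|F\|=\Phi$.

We first make the coefficients sum to zero.
Append $b$ blocks of $Nb$ positions each, and extend every $z_j$ by zeros.
This preserves $\|F\|$ and multiplies $F$ by a factor in $[0,1]$, equal to $1$ when the new positions are zero.
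Let $y^i$ be the indicator string of the $i$-th block.
For $i\ne i'$ we have $Q(y^i,y^{i'})=\rho^{2Nb}\le1/b$.
Hence the function $\frac1b(\sum_jc_j)\sum_iQ(\cdot,y^i)$ has norm at most $|\sum_jc_j|\sqrt{2/b}$, which is at most $\delta/2$ for a polynomially large $b$.
Subtract this function.
We obtain $F'=\sum_jc_j'Q(\cdot,z_j')$ on $N'\le N^{O(1)}$ positions, with
\[
\sum_jc'_j=0,\qquad\|F'\|\le\Phi+\delta/2,\qquad C:=\sum_j|c_j'|\le N^{O(1)}.
\]

Choose a polynomially large $L\ge3N'$ with $C\sqrt{3N'/L}\le\delta/2$.
Use the training strings $0^Lz_j'0^L$ with weights $c_j'/L^2$, and set $k=l=2L+N'\le3L$.
Call the middle $N'$ positions the core.
Since $\sigma_p=0$, each window is compared only with the same window of the training strings.
There are three kinds of windows.
\begin{itemize}
\item A window disjoint from the core has $f_I=0$, because $\sum_jc_j'=0$.
\item Each of the $L^2$ windows that start before the core and end after it has $f_I=L^{-2}F'\otimes Q(\cdot,0)$, of norm $\|F'\|/L^2$.
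\item The others have an endpoint in the core. There are at most $3N'L$ of them, each with $\|f_I\|\le C/L^2$. Their total contribution to $h$ is at most $3N'C/L\le\delta/2$ in absolute value.
\end{itemize}
Let $z$ be the restriction of $x$ to the original $N$ positions.
It follows that $|h(x)-\lambda(x)F(z)|\le\delta$, where $0\le\lambda(x)\le1$, and $\lambda(x)=1$ when $x$ is zero elsewhere.
This proves the claims about $\max h$ and $\max|h|$.
Finally, $\sigma_p=0$ gives $\|h\|^2=\sum_I\|f_I\|^2\le\|F'\|^2/L^2+3N'C^2/L^3$ and $R\le l\le3L$.
Therefore $\|h\|R\le3\big(\|F'\|+C\sqrt{3N'/L}\big)\le3(\Phi+\delta)$.
\end{proof}

\end{document}
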